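# COMPARE WITH THE WINNER: A SHORT PROOF OF THE SHARP SELECTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can be gained by choosing a compute setting separately for each task? For $K\ge2$ settings, Anonymous (2026) bounds the gain over the best fixed setting by $(K-1)\sqrt{V/(2K)}$, where $V$ is the average variance, across tasks, of the pairwise differences in success probability. The earlier proofs known to us first control deviations from an across-setting mean, then convert them to pairwise differences by Lagrange's identity. We give a proof that needs neither step. It compares each task's winning setting with the other $K-1$ and applies Cauchy–Schwarz once. The proof gives the sharp constant for any task distribution and any square-integrable payoffs. It also identifies the equality cases and extends to every finite moment of order at least one.

## 1 INTRODUCTION

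Suppose a robot policy has three compute settings, and each solves exactly one of three equally common tasks. A fixed setting succeeds a third of the time, while a selector that recognizes the task always succeeds. The gain is large because the differences between settings change from task to task.

The main theorem of *Repeat Before You Route* (Anonymous, 2026, Proposition 2) makes this quantitative. It bounds the gain of every task-based selector by a sharp multiple of $\sqrt V$, where $V$ measures how much the pairwise differences vary. Its proof centers each task's residuals at their mean over settings, bounds the largest centered coordinate, rewrites the result in terms of pairs, and applies Jensen's inequality.

The detour through the mean can be removed. A selector's gain is already controlled by the differences between the winner and the other settings, and the squares of these differences are already terms of $V$.

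This note contributes:

1. **A direct proof of the full theorem.** For $K\ge2$ settings with square-integrable payoffs, the bound follows from one Cauchy–Schwarz inequality and the omission of nonnegative terms. No auxiliary lemma is used.
2. **Two consequences of that proof.** We read off all equality cases with $V>0$. We also obtain a sharp bound in terms of $s$-th moments, for $1\le s<\infty$, whenever those moments are finite.

Section 3 gives the proof and compares it with the earlier ones. The appendices prove the two consequences.

## 2 RELATED WORK

**Bounds on selection gain.** The theorem, its formulation in terms of $V$, and the rotating example that attains it are taken from Anonymous (2026). That paper also estimates $V$ from repeated rollouts and bounds the number of tasks needed for detection; we do not revisit those results. Fievet (2026) studies the same oracle gain for language-model routing and uses noise-corrected squared gaps to screen for specialization.

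**The largest deviation from a mean.** The deterministic step in the source proof is the Laguerre–Samuelson inequality,
$$(\max_a x_a-\bar x)^2\le \tfrac{K-1}{K}\sum_a(x_a-\bar x)^2$$
(Samuelson, 1968). Jensen (1999) surveys its proofs, and Cipu (2006) and Sharma (2017) give further elementary ones. Combined with Lagrange's identity, the argument below would also prove this inequality. We have not examined every proof in that large literature and claim no priority for the argument in that role.

**Expected maxima under arbitrary dependence.** For mean-zero variables, the bound of Arnold & Groeneveld (1979) gives
$$\mathbb E\max_aX_a\le\Big(\tfrac{K-1}{K}\sum_a\operatorname{Var}X_a\Big)^{1/2}.$$
Aven (1985) states it for arbitrary means, with the largest mean added on the right. Bertsimas et al. (2006) obtain the tight bound for prescribed means and variances. Viakhirev et al. (2026) recover Aven's bound and discuss its extremal law, in which one uniformly chosen coordinate is raised. They attribute that law to Arnold and Groeneveld.

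The selection bound follows from this classical inequality after centering across settings and applying Lagrange's identity. This is the shortest earlier route we know, and Section 3.3 writes it out for comparison. Our proof uses none of these results.

## 3 A DIRECT PROOF OF THE SELECTION BOUND

### 3.1 SET UP THE COMPARISON

Call the settings *arms* and number them $1,\dots,K$, with $K\ge2$. Let $T$ be a random task with any distribution, and let $p_{T,a}$ be the payoff of arm $a$, a square-integrable real random variable. Success probabilities on a finite task panel are a special case, as are the cost-adjusted utilities of Anonymous (2026). Write
$$\mu_a=\mathbb E\,p_{T,a},\qquad q_a=p_{T,a}-\mu_a,\qquad V=\binom K2^{-1}\sum_{a<b}\mathbb E\,(q_a-q_b)^2 .$$
A *selector* $g$ is a measurable map from tasks to arms. Its gain and the oracle's gain over the best fixed arm are
$$\Delta(g)=\mathbb E\,p_{T,g(T)}-\max_a\mu_a,\qquad \Gamma=\mathbb E\max_a p_{T,a}-\max_a\mu_a .$$

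### 3.2 COMPARE THE WINNER WITH EVERY OTHER ARM

**Proposition 1** (Sharp selection bound; Anonymous, 2026). *For $K\ge2$ arms with square-integrable payoffs, every selector satisfies*
$$\Delta(g)\le\Gamma\le\frac{K-1}{\sqrt{2K}}\sqrt V .$$
*For each $K$ the coefficient is best possible, even for payoffs in $[0,1]$ on a finite uniform panel.*

*Proof.* The first inequality holds because $p_{T,g(T)}\le\max_ap_{T,a}$.

Let $j=j(T)$ be the first arm maximizing $p_{T,a}$. For each fixed arm $b$, since $\mu_j\le\max_a\mu_a$ and $\mathbb E\,q_b=0$,
$$\Gamma\le\mathbb E\,(p_{T,j}-\mu_j)=\mathbb E\,(q_j-q_b). \tag{1}$$
Add these $K$ inequalities. On each task the term $b=j$ vanishes, leaving $K-1$ terms, so
$$K\Gamma\;\le\;\mathbb E\sum_{b\ne j}(q_j-q_b)\;\le\;\sqrt{(K-1)\,\mathbb E\sum_{b\ne j}(q_j-q_b)^2}\;\le\;\sqrt{(K-1)\binom K2V}. \tag{2}$$
The middle step is Cauchy–Schwarz for $\mathbb E\sum_{b\ne j}$, which has total mass $K-1$. The last step holds because, on each task, the pairs $\{j,b\}$ are distinct pairs of arms. The right side equals $(K-1)\sqrt{KV/2}$, and division by $K$ gives the bound.

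For sharpness, take $T$ uniform on $\{1,\dots,K\}$ and $p_{T,a}=\mathbf 1\{T=a\}$. Then $\Gamma=(K-1)/K$ and $V=2/K$, which gives equality. □

### 3.3 WHAT DOES THE DIRECT PROOF REMOVE?

The classical route, in its most compressed form, introduces $\bar q=K^{-1}\sum_aq_a$ and argues that
$$\Gamma\le\mathbb E\,(q_j-\bar q)=\mathbb E\sum_a\Big(\mathbf 1\{j=a\}-\frac1K\Big)(q_a-\bar q)\le\sqrt{\frac{K-1}{K}\;\mathbb E\sum_a(q_a-\bar q)^2}.$$
This requires the inner-product representation and the norm of its weight vector. The result is still not expressed through $V$, so one must also prove Lagrange's identity,
$$\sum_a(q_a-\bar q)^2=\frac1K\sum_{a<b}(q_a-q_b)^2 .$$
Table 1 lists what each proof uses.

Table 1: Ingredients of the three proofs.

| Ingredient | Anonymous (2026) | Classical route | This note |
|---|---|---|---|
| Second centering, across arms | yes | yes | no |
| Source of the constant | rearranging a quadratic inequality | norm of a weight vector | counting $K-1$ terms |
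| Passage to $V$ | Lagrange's identity | Lagrange's identity | inclusion of one set of pairs in another |
| Named inequalities | Cauchy–Schwarz, Jensen | Cauchy–Schwarz | Cauchy–Schwarz |

The earlier proofs are already short, so the saving is a few steps. They are the steps that involve algebra: the proof in Section 3.2 never expands a square.

### 3.4 WHEN IS THE BOUND ATTAINED?

The last step of (2) ignores all pairs of losing arms. This costs nothing when the losers have equal residuals, which is what happens in every extremal case.

**Proposition 2** (Equality cases). *In the setting of Proposition 1, suppose $V>0$. Then $\Gamma=(K-1)\sqrt{V/(2K)}$ if and only if, almost surely,*
$$p_{T,a}=B(T)+d\,\mathbf 1\{J(T)=a\}\qquad\text{for all }a,$$
*for some square-integrable baseline $B(T)$, constant $d>0$, and uniformly distributed arm $J(T)$.*

The rotating example is therefore the only extremal pattern, up to a task-dependent baseline and a scale. In particular, equality with $V>0$ on a uniform panel of $n$ tasks requires $K$ to divide $n$. Appendix A gives the proof.

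### 3.5 REPLACE SQUARES BY OTHER POWERS

Lagrange's identity ties the earlier proofs to squares. Without it, the exponent can be changed freely.

**Proposition 3** (Other moments). *Let $K\ge2$ and $1\le s<\infty$. In place of square-integrability, assume $\mathbb E|p_{T,a}|^s<\infty$ for every $a$, and put $V_s=\binom K2^{-1}\sum_{a<b}\mathbb E|q_a-q_b|^s$. Then*
$$\Gamma\le\frac{K-1}{K}\Big(\frac{KV_s}{2}\Big)^{1/s},$$
*and the coefficient is best possible for every $K$ and $s$.*

The case $s=2$ is Proposition 1. Appendix B gives the proof.

## 4 CONCLUSION

The sharp selection bound comes from a count: each task's winner has $K-1$ rivals, and each of those comparisons appears once in the dispersion. One application of Cauchy–Schwarz turns the count into the exact constant. The same chain of inequalities identifies the extremal panels and handles other moments.

## A PROOF OF THE EQUALITY CASES

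Suppose the payoffs have the form in Proposition 2. Every arm has mean $\mathbb EB+d/K$, and the largest payoff is $B+d$, so $\Gamma=d(K-1)/K$. Each pairwise difference has mean zero and second moment $2d^2/K$. Thus $V=2d^2/K$, and equality holds.

Conversely, suppose equality holds and $V>0$. Then $\Gamma>0$ and every step of (2) is an equality. Equality in Cauchy–Schwarz gives a constant $d$ such that, almost surely, $q_j-q_b=d$ for all $b\ne j$. Since $(K-1)d=K\Gamma$, we have $d>0$. With $h=q_j-d$, this says
$$q_a=h+d\,\mathbf 1\{j=a\}\qquad\text{for all }a .$$
Taking expectations gives $\mathbb P(j=a)=-\mathbb Eh/d$. This does not depend on $a$, so $j$ is uniform.

Equality in the first step of (2) forces equality in (1), that is, $\mathbb E\mu_j=\max_a\mu_a$. Because $j$ is uniform, all the means equal a common value $\mu$. Take $J=j$ and $B=\mu+h$. □

## B PROOF OF THE BOUND FOR OTHER MOMENTS

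Inequality (1) needs only integrability. Sum it over $b$ as before, and use Hölder's inequality in place of Cauchy–Schwarz (for $s=1$, use $x\le|x|$):
$$K\Gamma\le(K-1)^{1-1/s}\Big(\mathbb E\sum_{b\ne j}|q_j-q_b|^s\Big)^{1/s}\le(K-1)^{1-1/s}\Big(\binom K2V_s\Big)^{1/s}=(K-1)\Big(\frac{KV_s}{2}\Big)^{1/s}.$$
Divide by $K$. The example $p_{T,a}=\mathbf 1\{T=a\}$, with $T$ uniform on $\{1,\dots,K\}$, has $\Gamma=(K-1)/K$ and $V_s=2/K$, so it attains the bound. □
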